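# Conditional channel entropy determines the asymptotic entanglement cost of controlled-phase and free-fermion gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the entanglement cost of every two-qubit controlled unitary, every two-qubit matchgate, and every fermionic Gaussian unitary across a cut of the Jordan–Wigner chain. The setting is LOCC with any finite number of rounds, asymptotically many parallel copies, and any fixed worst-case error in $(0,1)$. The cost is a sum of explicit integrals, one for each coupling angle. It is about $0.73$ ebits for the controlled-$S$ gate and $\pi\theta/(2\ln2)+o(\theta)$ ebits for $e^{i\theta Z\otimes Z}$. The same number is the amount by which the regularized smooth conditional channel min-entropy lies below $-\log|A|$. For trivial Hamiltonians, this evaluates the conditional athermality capacity of these gates. Formation at that rate needs only local operations, classical feedback, and the transfer of systems to the memory. For weak coupling, the equipartition limit differs from the single-letter conditional channel entropy. Generic two-qubit gates are not covered.

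## I. Introduction

### A. Motivation and Background

State merging turned the conditional entropy of a quantum state into a count of ebits [1]. Das, Goswami and Pandey defined conditional entropies for bipartite channels [2], and Badhani and Das gave them a thermodynamic meaning [3]. These entropies fix how many identity gates are needed to form a channel, and how many can be distilled from it, under conditional Gibbs-preserving superchannels (CGPSs).

Two matters were left open in [3]. The asymptotic rates were evaluated only for tele-covariant and semicausal channels, which leaves out a general controlled-phase gate. Also, a CGPS is a global device, constrained only by its action on free channels, and the rates under physically motivated subclasses were unknown. We therefore ask:

- *What is the conditional entropy, per use, of many uses of a partially entangling gate?*
- *Is it the price that two separated parties pay to carry out that gate?*

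The second question contains a problem studied since 2000: how much entanglement does a nonlocal gate consume [4, 5]? To our knowledge, the optimal rate was not known for any non-Clifford controlled-phase gate. We answer both questions for a class of gates that contains all of them.

### B. Main Results

For $0\le\theta\le\pi/4$, define

$$
K(\theta):=\frac1{\ln2}\int_1^\infty \operatorname{arsinh}\!\left(\frac{\sin2\theta}{2\omega\sqrt{\omega^2-1}}\right)d\omega . \tag{1}
$$

Our results concern *independent-coupling gates* (Definition 1). They include the three families in the abstract and their tensor products. Such a gate has coupling angles $\theta_1,\dots,\theta_m$, and we put $K(U):=\sum_jK(\theta_j)$.

For these gates and every $\varepsilon\in(0,1)$, we prove (Theorem 3)

$$
\lim_{n\to\infty}\frac1nS^\varepsilon_\infty[A^n|B^n]_{\mathcal U^{\otimes n}}=-\log|A|-K(U).
$$

This limit governs three tasks, each with a strong converse (Theorem 4):

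- The entanglement cost under local operations and classical communication (LOCC) is $K(U)$ ebits per gate. Completely PPT-preserving operations do no better.
- The quantum communication cost is $K(U)/2$ qubits per gate in each direction.
- For trivial Hamiltonians, the formation cost under a local subclass of CGPSs is $\log|A|+K(U)/2$. This equals both the formation and the distillation capacity under all CGPSs.

| Gate | Angles | Entanglement of the Choi state | Exact cost $K(U)$ |
|---|---|---|---|
| $e^{i\theta Z\otimes Z}$, $\theta\to0$ | $\theta$ | $\Theta(\theta^2\log\frac1\theta)$ | $2.27\,\theta$ |
| controlled-$T$ | $\pi/16$ | $0.23$ | $0.41$ |
| controlled-$S$ | $\pi/8$ | $0.60$ | $0.73$ |
| CNOT | $\pi/4$ | $1$ | $1$ |
| $\sqrt{\rm iSWAP}$ | $\pi/8,\ \pi/8$ | $1.20$ | $1.46$ |

*Table I. Values in ebits, rounded. The third column is what the tele-covariant formula of [3] would give in place of $K(U)$.*

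Two consequences concern weak coupling. Every finite-dimensional product interaction costs about $1.185$ times its entangling capacity per unit time (Corollary 1). The equipartition property with the single-letter entropy $S[A|B]$, established in [3] for two classes of channels, fails for weak controlled-phase gates (Corollary 2).

### C. Related works

One ebit implements any two-qubit controlled unitary [4]. Cirac, Dür, Kraus and Lewenstein implemented $e^{i\theta Z\otimes Z}$ with about $5.98\,\theta$ ebits on average [5], and more economical protocols followed [6, 7]. Wakakuwa, Soeda and Murao showed that two-round asymptotic protocols with rapidly vanishing error need a full ebit, whereas three rounds can use less [8]. Schmitt and Sutter recently gave a nearly optimal deterministic protocol for a single controlled-phase gate [9]. The standard lower bound on the asymptotic cost is the entangling capacity [10], which is $1.9123\,\theta$ at weak coupling [11].

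The generalized Stein lemma of Gao, Ji and Liu [12] implies that the smooth conditional channel entropies have a common limit for every channel. It expresses this limit as a regularization, which we evaluate for our gates. Thermodynamics with quantum feedback is developed for states in [13].

Several of our tools are known.

- Measuring a protocol by the information in its messages is Touchette's quantum information complexity [14].
- Protocols with many infinitesimal messages are optimal for the classical AND function [15]. See [16] for recent order-optimal bounds on quantum AND.
- We compress messages by state redistribution [17] and treat all inputs by post-selection [18], following [19].
- Lemma 4 is a matrix form of Ameur's theorem on Hilbert couples [20].
- Our test is a generalized-discrepancy witness in the sense of [21]. We build it by a contour shift in a strip, as in complex interpolation.

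The new ingredients are the optimal sequence of messages, the optimal witness, and the identity showing that their rates agree.

### D. Outline

Section II fixes notation. Section III defines the local tasks and states the protocol. Section IV evaluates the conditional entropies. Section V gives the costs and examples, and Section VI lists open problems. The longer proofs are in the appendices.

## II. Preliminaries

### A. Standard notations and definitions

All systems are finite-dimensional, and $\log$ has base 2. Alice holds $A',A$ and Bob holds $B',B$, with $|A'|=|A|$ throughout. We write $\pi_A$ for the maximally mixed state and put

$$
\mathcal R^{\mathbb 1}(\cdot)=\operatorname{tr}(\cdot)\mathbb 1_A,\qquad \mathcal R^\pi(\cdot)=\operatorname{tr}(\cdot)\pi_A .
$$

The Choi operator of $\mathcal N$ is $\Gamma^{\mathcal N}$, and the channel of a unitary $U$ is $\mathcal U$. The relation $\mathcal M\le\mathcal M'$ means that $\mathcal M'-\mathcal M$ is completely positive. Since $\mathcal R^\pi$ is the uniform mixture of the Weyl unitaries,

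$$
\mathrm{id}_d\le d^2\,\mathcal R^\pi . \tag{2}
$$

Errors are measured by the purified distance $P[\cdot,\cdot]$, maximized over inputs with a reference system $R$.

### B. Conditional channel entropies

Following [2, 3], and optimizing over channels $\mathcal Q_{B'\to B}$, we define

$$
\begin{aligned}
S_\infty[A|B]_{\mathcal N}&=-\log\min\{\lambda:\ \mathcal N\le\lambda\,\mathcal R^{\mathbb 1}\otimes\mathcal Q\text{ for some }\mathcal Q\},\\
S^\varepsilon_H[A|B]_{\mathcal N}&=-\inf_{\mathcal Q}D^\varepsilon_H[\mathcal N\|\mathcal R^{\mathbb 1}\otimes\mathcal Q],\\
S[A|B]_{\mathcal N}&=-\inf_{\mathcal Q}D[\mathcal N\|\mathcal R^{\mathbb 1}\otimes\mathcal Q].
\end{aligned}
$$

Here $D_H^\varepsilon$ and $D$ are the hypothesis-testing and Umegaki relative entropies, maximized over inputs with a reference. The smooth entropy $S^\varepsilon_\infty[A|B]_{\mathcal N}$ is the maximum of $S_\infty[A|B]_{\mathcal M}$ over channels with $P[\mathcal M,\mathcal N]\le\varepsilon$. We abbreviate

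$$
\Delta^\varepsilon(\mathcal N):=-S^\varepsilon_\infty[A|B]_{\mathcal N}-\log|A| .
$$

Alice's Hamiltonians are taken to be trivial. A CGPS is then a superchannel that preserves the set of channels $\mathcal R^\pi\otimes\mathcal Q$. By [3], up to rounding of dimensions, the one-shot yield and cost in qubit identity gates are

$$
\mathrm{Dist}^{(1,\varepsilon)}=\tfrac12\big(\log|A|-S_H^{\varepsilon^2}[A|B]\big),\qquad
\mathrm{Cost}^{(1,\varepsilon)}=\tfrac12\big(\log|A|-S_\infty^{\varepsilon}[A|B]\big). \tag{3}
$$

### C. Independent-coupling gates

Call a list of Pauli strings *independent* if no product of a nonempty sublist is proportional to the identity.

**Definition 1.** A gate $U$ on two registers of qubits is an *independent-coupling gate* with angles $\theta_1,\dots,\theta_m\in[0,\pi/4]$ if, up to local unitaries before and after,

$$
U=\exp\Big(i\sum_{j=1}^m\theta_j\,P_j\otimes Q_j\Big), \tag{4}
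$$

where $(P_j)$ and $(Q_j)$ are each an independent list of Hermitian Pauli strings and the operators $P_j\otimes Q_j$ commute.

The range of angles is no restriction, since local Pauli operators can shift any one angle by $\pi/2$ or reverse its sign. The class is closed under tensor products. It contains the following gates.

1. **Two-qubit controlled unitaries.** Each is locally equivalent to some $U_\theta:=e^{i\theta Z\otimes Z}$. For $\operatorname{diag}(1,1,1,e^{i\varphi})$ with $0\le\varphi\le\pi$, the angle is $\varphi/4$.
2. **Two-qubit matchgates.** These are locally equivalent to $e^{i(\theta_1X\otimes X+\theta_2Y\otimes Y)}$.
3. **Fermionic Gaussian unitaries**, with Alice holding an initial segment of the Jordan–Wigner chain.

For the third family, write the Majorana operators as $a_j\otimes\mathbb 1$ and $\Pi\otimes b_j$, where $\Pi$ is Alice's parity. The gate acts on them by an orthogonal matrix. Its cosine–sine decomposition consists of block-diagonal factors and rotations by angles $2\theta_j$. The block-diagonal factors are products of reflections, each implemented by a product unitary. The rotations give (4) with $P_j=ia_j\Pi$ and $Q_j=b_j$.

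## III. Formation by local operations

**Definition 2.** The *entanglement cost* $E^\varepsilon(\mathcal N)$ is the least $\log M$ such that finite-round LOCC with a maximally entangled state $\Phi_M$ of rank $M$ implements $\mathcal N$ within error $\varepsilon$.

The *communication cost* $q^\varepsilon(\mathcal N)$ is the least number of qubits that Alice sends to Bob in an interactive protocol that implements $\mathcal N$ within error $\varepsilon$. Messages have fixed sizes. Entanglement and messages from Bob to Alice are free.

**Definition 3.** A *local formation protocol* uses $\mathrm{id}_d$ once. Bob first sends Alice an auxiliary system. She encodes it, together with $A'$, into the input of $\mathrm{id}_d$ and keeps nothing else. She receives the output of $\mathrm{id}_d$, and finitely many steps of the following kinds follow:

- Bob applies a channel to his systems, which form the memory.
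- Alice applies a unitary selected by a classical register of Bob.
- Alice hands one of her systems over to Bob.

The least $\log d$ that implements $\mathcal N$ within error $\varepsilon$ is $\mathrm{Cost}^\varepsilon_{\rm loc}(\mathcal N)$.

Suppose that $\mathrm{id}_d$ is replaced by $\mathcal R^\pi$. Then $A'$ is traced out, and Alice's systems are maximally mixed and uncorrelated with everything else. Every step preserves this property. A local formation protocol is therefore a CGPS, and each of its steps is separately free. The hand-over step is absent from the free operations of [13], which cannot signal to the memory.

The bounds of [3] for PPT-preserving and semicausal channels have the following quantitative form.

**Proposition 1.** For every bipartite channel with $|A'|=|A|$,

$$
E^\varepsilon\ge\Delta^\varepsilon,\qquad q^\varepsilon\ge\tfrac12\Delta^\varepsilon,\qquad \mathrm{Cost}^\varepsilon_{\rm loc}\ge\log|A|+\tfrac12\Delta^\varepsilon .
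$$

The first bound remains true if LOCC is replaced by completely PPT-preserving operations.

*Proof.* Let $\mathcal M$ be the implemented channel.

For the first bound, use $\Phi_M\le M\rho$ with the separable state $\rho=\frac1M\sum_j|jj\rangle\langle jj|$. Replacing $\Phi_M$ by $\rho$ gives a channel $\mathcal M'$ with a PPT Choi operator and $\mathcal M\le M\mathcal M'$. The reduction criterion [22] gives

$$
\Gamma^{\mathcal M'}\le|A'|\,\mathbb 1\otimes\Gamma^{\mathcal Q},\qquad \mathcal Q=\operatorname{tr}_A\mathcal M'(\pi_{A'}\otimes\cdot).
$$

Hence $\mathcal M\le M|A|\,\mathcal R^{\mathbb 1}\otimes\mathcal Q$.

For the second bound, replace each of Alice's $q$ transmitted qubits by a maximally mixed one. The resulting channel $\mathcal M'$ does not signal from $A'$ to $B$. Applying (2) to the messages and then to $A$ gives

$$
\mathcal M\le4^q\mathcal M'\le4^q|A|\,\mathcal R^{\mathbb 1}\otimes\mathcal Q \tag{5}
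$$

for some channel $\mathcal Q$.

For the third bound, applying (2) to the resource gives $\mathcal M\le d^2\,\mathcal R^\pi\otimes\mathcal Q$. ∎

One protocol will saturate all three bounds.

**Theorem 1 (Interactive formation).** Let $U$ be an independent-coupling gate and $\delta>0$. For all large $n$, there is a protocol with the following properties.

1. The parties share a classical random variable and no entanglement. Each starts with at most $\delta n$ ancilla qubits in the state $|0\rangle$.
2. They apply local unitaries, which may depend on the random variable, and exchange qubits in a number of rounds independent of $n$.
3. At most $n(K(U)/2+\delta)$ qubits are sent in each direction.
4. After the ancillas are discarded, the channel is within $2^{-\Omega(n)}$ of $\mathcal U^{\otimes n}$ in diamond norm.

The proof is in Appendices A and B. It follows the channel from the joint input to Bob's laboratory. We move this channel from its value before the gate to its value after the gate by many small, alternating gains and losses of information. The gains add up to (1).

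## IV. Conditional channel min-entropy

The converse rests on a single test that accepts the gate and rejects all free channels, including those whose side channel correlates the $n$ uses.

**Theorem 2 (Optimal test).** Let $U$ be an independent-coupling gate and $K'<K(U)$. There are unit vectors $\psi_n$ on $RA'^nB'^n$ and vectors $\phi_n$ of norm at most one on $RA^nB^n$ such that $|\langle\phi_n|U^{\otimes n}|\psi_n\rangle|\to1$ and, for all large $n$ and every channel $\mathcal Q_{B'^n\to B^n}$,

$$
\langle\phi_n|(\mathcal R^{\mathbb 1}\otimes\mathcal Q)(\psi_n)|\phi_n\rangle\le|A|^{-n}2^{-nK'}. \tag{6}
$$

The proof is in Appendix C.

**Theorem 3 (Asymptotic equipartition property).** For an independent-coupling gate $U$ and every $\varepsilon\in(0,1)$,

$$
\lim_{n\to\infty}\frac1nS^\varepsilon_\infty[A^n|B^n]_{\mathcal U^{\otimes n}}
=\lim_{n\to\infty}\frac1nS^\varepsilon_H[A^n|B^n]_{\mathcal U^{\otimes n}}
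=-\log|A|-K(U). \tag{7}
$$

*Proof.* A channel within error $\varepsilon$ of $\mathcal U^{\otimes n}$ passes the test of Theorem 2 with probability at least $1-\varepsilon-o(1)$. If it is bounded by $\lambda\,\mathcal R^{\mathbb 1}\otimes\mathcal Q$, then (6) gives

$$
\lambda\ge(1-\varepsilon-o(1))\,|A|^n2^{nK'} .
$$

For large $n$ the same test is feasible in $D_H^\varepsilon$. Both upper limits are therefore at most $-\log|A|-K(U)$.

Conversely, Theorem 1 and (5) give channels $\mathcal M_n$ at vanishing distance from $\mathcal U^{\otimes n}$ with

$$
\mathcal M_n\le|A|^n2^{n(K(U)+2\delta)}\,\mathcal R^{\mathbb 1}\otimes\mathcal Q_n .
$$

This bounds $S_\infty^\varepsilon$ from below. It also bounds $S_H^\varepsilon$ from below, since every feasible test accepts $\mathcal M_n$ with probability at least $1-\varepsilon-o(1)$. Let $\delta\to0$. ∎

Theorem 2 of [12] equates the parallel testing exponent with the regularized channel relative entropy, for compact convex families that are closed under tensor products and contain a full-rank replacer. The channels $\mathcal R^\pi\otimes\mathcal Q$ form such a family. Thus $\frac1nS[A^n|B^n]_{\mathcal U^{\otimes n}}$ also converges to (7).

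## V. Entanglement cost and conditional purity capacity

**Theorem 4 (Exact costs).** For an independent-coupling gate $U$ and every $\varepsilon\in(0,1)$,

$$
\lim_{n\to\infty}\frac1nE^\varepsilon(\mathcal U^{\otimes n})=K(U),\qquad
\lim_{n\to\infty}\frac1nq^\varepsilon(\mathcal U^{\otimes n})=\frac12K(U).
$$

The first limit is the same under completely PPT-preserving operations. The second is the same with Alice and Bob exchanged, and one protocol attains both directions.

For trivial Hamiltonians, the quantities $\frac1n\mathrm{Cost}^\varepsilon_{\rm loc}$, $\frac1n\mathrm{Cost}^{(1,\varepsilon)}$ and $\frac1n\mathrm{Dist}^{(1,\varepsilon)}$ of $\mathcal U^{\otimes n}$ all converge to $\log|A|+\frac12K(U)$.

*Proof.* The lower bounds follow from Proposition 1 and Theorem 3, because Definition 1 is symmetric in the two parties. The rates under all CGPSs follow from (3) and Theorem 3.

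Theorem 1 attains the communication cost. Teleporting its messages uses at most $n(K(U)+2\delta)$ ebits, which attains the entanglement cost.

For local formation, Alice feeds into $\mathrm{id}_d$ her input, her ancillas, and halves of $\lfloor n(K(U)/2+\delta)\rfloor$ ebits prepared by Bob. They then run the protocol of Theorem 1, with Bob holding the random variable. Bob's messages are teleported, and the corrections are unitaries selected by his classical outcomes. Alice's messages, and finally her leftover qubits, are handed over. This uses $\log d\le n(\log|A|+K(U)/2+2\delta)$. ∎

### A. Examples: Weak interactions

The function $K$ is strictly increasing. At $\theta=\pi/4$ the integrand in (1) is $-\frac12\ln(1-\omega^{-2})$, which gives $K(\pi/4)=1$. Every non-Clifford controlled-phase gate therefore costs strictly less than one ebit.

We also have $\operatorname{arsinh}x\le x$ and $\int_1^\infty d\omega/(\omega\sqrt{\omega^2-1})=\pi/2$. With dominated convergence, these give

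$$
K(\theta)\le\frac{\pi\theta}{2\ln2},\qquad \lim_{\theta\to0}\frac{K(\theta)}\theta=\frac\pi{2\ln2}\approx2.266 . \tag{8}
$$

**Corollary 1 (Product interactions).** Let $H_A,H_B$ be Hermitian operators in any finite dimensions, with spectral widths $w_A,w_B>0$. Suppose that $0\le\theta:=tw_Aw_B/4\le\pi/4$. The lower and upper asymptotic entanglement costs of $e^{itH_A\otimes H_B}$ lie between $K(\theta)$ and $\pi\theta/(2\ln2)$. As $t\to0$, the cost per unit time tends to $\pi w_Aw_B/(8\ln2)$.

*Proof.* Restricting each input to the span of two extremal eigenvectors gives $U_\theta$ up to local unitaries. This proves the lower bound.

Up to an additive constant, $2H_A/w_A$ is a convex combination $\sum_i\lambda_iJ_i$ of commuting Hermitian involutions. Write $2H_B/w_B$ in the same way as $\sum_j\lambda'_jJ'_j$. Up to local unitaries, the gate is the product of the gates $\exp(i\theta\lambda_i\lambda_j'J_i\otimes J_j')$. Each factor reduces to $U_{\theta\lambda_i\lambda'_j}$ by computing the two eigenvalues into local qubits and uncomputing them afterwards. Apply Theorem 4 to each factor and sum the bounds (8). ∎

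The entangling capacity of this interaction is approximately $1.9123\,w_Aw_B/4$ per unit time [11]. The cost is larger by a factor of about $1.185$, so converting between ebits and a weak product interaction is irreversible.

**Corollary 2.** As $\theta\to0$, we have $S[A|B]_{\mathcal U_\theta}\ge-1-O(\theta^2\log\frac1\theta)$. For all sufficiently small $\theta>0$, the limit (7) is therefore strictly smaller than $S[A|B]_{\mathcal U_\theta}$.

*Proof.* Put $x=\sin^2\theta\le1/4$ and $G=Z\otimes Z$. Let $\mathcal Q$ apply $Z$ with probability $x$, and let $\mathcal D$ apply $G$ with probability $x$. Then $\mathcal R^{\mathbb 1}\otimes\mathcal Q\ge\frac12\mathcal D$, so $-S[A|B]\le1+D[\mathcal U_\theta\|\mathcal D]$.

For a pure input $\psi$, put $v=1-\langle G\rangle_\psi^2$. If $v=0$, the two outputs coincide. Otherwise $\mathcal D(\psi)$ has rank two, and the product of its nonzero eigenvalues is $vx(1-x)$. These eigenvalues are at least $1-x$ and $vx/2$, respectively.

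The vector $U_\theta\psi$ lies in the support of $\mathcal D(\psi)$ and has fidelity $1-2vx(1-x)$ with it. Its weight on the second eigenvector is thus at most $4vx$. The relative entropy is at most

$$
-\log(1-x)+4vx\log\frac2{vx}\ \le\ -\log(1-x)+4x\log\frac2x .
$$

Comparison with (8) gives the last claim. ∎

## VI. Discussions

For independent-coupling gates, the regularized conditional channel entropy counts ebits, as the conditional entropy of a state does in merging. For formation of these gates, the global power of a CGPS gives no asymptotic advantage over local operations.

Several questions remain. The exact cost of a two-qubit gate with three nonzero couplings is open, because $X,Y,Z$ are not independent. We have not treated noisy channels, nontrivial Hamiltonians, or distillation by local protocols. Finally, the protocol and the test are constructed independently, and their rates agree through the change of variables in Lemma 6. A structural explanation of this agreement might show how far it extends.

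## Appendix A: A path of channels to Bob

Fix $0<\theta\le\pi/4$. A *view* is a channel $\Lambda$ from the two input qubits $A'B'$ to a system of Bob. Let $I(\Lambda)$ be the mutual information between reference and output in its Choi state. Write $\Lambda\preceq\Lambda'$ if $\Lambda=\mathcal D\circ\Lambda'$ for some channel $\mathcal D$. Data processing then gives $I(\Lambda)\le I(\Lambda')$.

**Lemma 3.** For every $\delta>0$ there are views

$$
\Lambda_0=\operatorname{tr}_{A'},\quad \Lambda_1,\ \dots,\quad \Lambda_r=\operatorname{tr}_A\circ\,\mathcal U_\theta
$$

such that consecutive views are comparable under $\preceq$ and the increases of $I$ along the sequence sum to at most $K(\theta)+\delta$.

Since $I(\Lambda_0)=I(\Lambda_r)=2$, the decreases have the same sum as the increases.

### 1. Fermionic Gaussian channels

We use the following standard facts [23]. Let $T$ be a real $2l\times2k$ matrix and $N$ a real antisymmetric matrix with $TT^\top\le\mathbb 1\pm iN$. They define a channel $\Lambda_{T,N}$ from $k$ to $l$ qubits. To realize it, append a Gaussian ancilla at the end of the Jordan–Wigner chain, apply a Gaussian unitary whose first $2l$ rows are $(T,\sqrt{\mathbb 1-TT^\top})$, and keep the first $l$ qubits. This is an ordinary qubit channel, with no parity restriction on its input.

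- Its adjoint maps Majorana operators by $c_i\mapsto\sum_jT_{ij}c_j$.
- By Wick's theorem, $\Lambda_{W,N_2}\circ\Lambda_{T,N_1}=\Lambda_{WT,\ WN_1W^\top+N_2}$.
- Up to a unitary on the reference, its Choi state is Gaussian with covariance matrix $\begin{pmatrix}0&-T^\top\\T&N\end{pmatrix}$.

A Gaussian state of $l$ qubits with covariance matrix $\Gamma$ has entropy

$$
l+\frac1{2\ln2}\int_0^1\ln\det(\mathbb 1-i\tau\Gamma)\,\frac{d\tau}{\tau^2}.
$$

Indeed, a mode with eigenvalues $\pm i\nu$ has entropy $\ln2-\sum_{j\ge1}\nu^{2j}/(2j(2j-1))$ in nats, and expanding the integrand gives the same series.

For $\|N\|<1$, define the *response*

$$
F(\tau)=T^\top(\mathbb 1-i\tau N)^{-1}T,\qquad -1\le\tau\le1 .
$$

The condition $TT^\top\le\mathbb 1\pm iN$ is equivalent to $F(\pm1)\le\mathbb 1$. Taking a Schur complement in the entropy formula gives

$$
I(\Lambda_{T,N})=J(F):=-\frac1{2\ln2}\int_0^1\ln\det\big(\mathbb 1-\tau^2F(\tau)\big)\frac{d\tau}{\tau^2}. \tag{9}
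$$

**Lemma 4.** Suppose that $\|N\|,\|N'\|<1$ and $F(\tau)\le F'(\tau)$ for all $\tau\in[-1,1]$. Then $\Lambda_{T,N}\preceq\Lambda_{T',N'}$.

*Proof.* Put $L_\tau=\mathbb 1-i\tau N$ and $L'_\tau=\mathbb 1-i\tau N'$. We seek $W$ with

$$
WT'=T,\qquad WL'_{\pm1}W^\dagger\le L_{\pm1}. \tag{10}
$$

These constraints are convex and invariant under complex conjugation, so the real part of a solution is a solution. For real $W$, the pair $(W,\ N-WN'W^\top)$ defines a Gaussian channel that maps $\Lambda_{T',N'}$ to $\Lambda_{T,N}$.

For each $\tau$, the hypothesis gives a contraction $C_\tau$ with $C_\tau L_\tau'^{-1/2}T'=L_\tau^{-1/2}T$. Hence $W_\tau=L_\tau^{1/2}C_\tau L_\tau'^{-1/2}$ satisfies

$$
W_\tau T'=T,\qquad W_\tau L'_\tau W_\tau^\dagger\le L_\tau .
$$

Now consider

$$
\min_{W:\,WT'=T}\ \max_{Z_\pm\ge0,\ \operatorname{tr}(Z_++Z_-)=1}\ \sum_\pm\operatorname{tr}Z_\pm\big(WL'_{\pm1}W^\dagger-L_{\pm1}\big).
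$$

The minimum is attained because $L'_{\pm1}>0$. The objective is convex in $W$ and linear in $(Z_+,Z_-)$, which ranges over a compact convex set. By the minimax theorem, it suffices to make the objective nonpositive for each fixed pair $Z_\pm$.

Simultaneous diagonalization by congruence gives linearly independent vectors $f_j$ and numbers $\tau_j\in[-1,1]$ with $Z_\pm=\sum_j\frac{1\pm\tau_j}2f_jf_j^\dagger$. The objective becomes

$$
\sum_jf_j^\dagger\big(WL'_{\tau_j}W^\dagger-L_{\tau_j}\big)f_j .
$$

Extend the $f_j$ to a basis, with $\tau_j=0$ for the added vectors, and define $W$ by $f_j^\dagger W=f_j^\dagger W_{\tau_j}$. Then $WT'=T$ and every term is nonpositive. This proves (10). ∎

Consider a finite sum

$$
F(\tau)=\sum_k\frac{M_k}{1-\nu_k^2\tau^2},\qquad 0\le\nu_k<1, \tag{11}
$$

with real matrices $M_k\ge0$ and $F(1)\le\mathbb 1$. It is the response of a Gaussian channel: stack the blocks $T_k=\begin{pmatrix}M_k^{1/2}\\0\end{pmatrix}$ and take $N=\bigoplus_k\nu_k\begin{pmatrix}0&\mathbb 1\\-\mathbb 1&0\end{pmatrix}$.

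### 2. Proof of Lemma 3

Take the input Majorana operators

$$
c_1=X_B,\qquad c_2=Z_AY_B,\qquad c_3=Z_B,\qquad c_4=X_AY_B .
$$

Bob's algebra is generated by $c_1$ and $c_3$. In the Heisenberg picture, the gate fixes $c_3$ and maps $c_1$ to $\cos2\theta\,c_1+\sin2\theta\,c_2$. Thus both end views are Gaussian with $N=0$.

All our responses have the form $F\oplus\operatorname{diag}(1,0)$. The second block adds a constant to (9), so we display only the $2\times2$ block. After rotating the $(c_1,c_2)$ plane by $\theta$, the end views have responses $F_{-1}$ and $F_1$, where

$$
F_x=\begin{pmatrix}\cos^2\theta&xg\\xg&\sin^2\theta\end{pmatrix},\qquad g=\tfrac12\sin2\theta,\qquad -1\le x\le1 .
$$

**The ideal increment.** Put $\alpha=1-\tau^2\cos^2\theta$ and $\beta=1-\tau^2\sin^2\theta$, and define the continuous matrix function

$$
G(\tau)=\frac g2\begin{pmatrix}\sqrt{\alpha/\beta}&1\\1&\sqrt{\beta/\alpha}\end{pmatrix}.
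$$

Then $G\ge0$ and $G\ge\partial_xF_x$. So a gain $G\,dx$ followed by a loss moves $F_x$ to $F_{x+dx}$. Direct calculation gives

$$
\operatorname{tr}\big[(\mathbb 1-\tau^2F_x)^{-1}G\big]=\frac g{\sqrt{\alpha\beta}-\tau^2xg},\qquad \alpha\beta=1-\tau^2+\tau^4g^2 .
$$

Integrating over $x$ and substituting $\omega=1/\tau$, we obtain

$$
\frac1{2\ln2}\int_0^1\!d\tau\int_{-1}^1\!dx\ \operatorname{tr}\big[(\mathbb 1-\tau^2F_x)^{-1}G\big]
=\frac1{\ln2}\int_0^1\operatorname{arsinh}\!\Big(\frac{g\tau^2}{\sqrt{1-\tau^2}}\Big)\frac{d\tau}{\tau^2}=K(\theta). \tag{12}
$$

**A finite sequence of channels.** The functions $(1-\nu^2\tau^2)^{-1}$ with $0\le\nu<1$ span a dense subspace of $C[0,1]$. Indeed, a measure that annihilates them has vanishing even moments and is therefore zero. Given $\xi>0$, choose a finite sum

$$
\widetilde G=\sum_k\frac{M_k}{1-\nu_k^2\tau^2},\qquad G\le\widetilde G\le G+\xi\mathbb 1,
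$$

with real symmetric $M_k$, which need not be positive. Let $H=\sum_k(1-\nu_k^2\tau^2)^{-1}\mathbb 1$, with the same $\nu_k$.

For $\zeta\in(0,1)$, $\eta>0$ and a positive integer $h$, put

$$
F^{(j)}=\zeta F_{-1+2j/h}+\eta H,\qquad \widehat F^{(j)}=F^{(j)}+\frac{2\zeta}h\widetilde G .
$$

Take $\eta$ small and then $h$ large. The term $\eta H$ then makes all coefficients positive semidefinite, so these functions have the form (11). They are also bounded by $\frac{1+\zeta}2\mathbb 1$. Hence they are responses of channels, and

$$
F_{-1}\ge\zeta F_{-1}\le F^{(0)}\le\widehat F^{(0)}\ge F^{(1)}\le\dots\le\widehat F^{(h-1)}\ge F^{(h)}\ge\zeta F_1\le F_1 .
$$

By Lemma 4, consecutive views are comparable. The increases of $I$ sum to

$$
\big[J(F^{(0)})-J(\zeta F_{-1})\big]+\sum_{j<h}\big[J(\widehat F^{(j)})-J(F^{(j)})\big]+\big[J(F_1)-J(\zeta F_1)\big].
$$

Let $h\to\infty$ and then $\eta\to0$. The first bracket tends to zero. In the middle term, the matrices $\mathbb 1-\tau^2F$ are uniformly positive. Taylor expansion of (9) therefore shows that it tends to

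$$
\frac\zeta{2\ln2}\int_0^1\!d\tau\int_{-1}^1\!dx\ \operatorname{tr}\big[(\mathbb 1-\tau^2\zeta F_x)^{-1}\widetilde G\big]\le K(\theta)+\frac{2\xi}{(1-\zeta)\ln2}.
$$

The inequality uses (12) and $(\mathbb 1-\tau^2\zeta F_x)^{-1}\le(\mathbb 1-\tau^2F_x)^{-1}$. Finally let $\xi\to0$ and then $\zeta\to1$. The last bracket tends to zero by monotone convergence. ∎

## Appendix B: Proof of Theorem 1

Each factor $e^{i\theta_jP_j\otimes Q_j}$ of (4) is conjugate by local unitaries to $U_{\theta_j}\otimes\mathbb 1$. We apply the factors in turn, so it suffices to treat $U_\theta$ with $\theta>0$. Fix a sequence of views from Lemma 3, and let $K_1$ be the sum of its increases.

**Step 1: An exact protocol for one copy.** Choose a Stinespring isometry $V_j$ for each view, with Alice holding the environment. Take $V_0=\mathbb 1$ and $V_r=U_\theta$.

Suppose that $\Lambda_{j-1}=\mathcal D\circ\Lambda_j$, and let $W$ dilate $\mathcal D$ with environment $C$. Both $WV_j$ and $V_{j-1}$ dilate $\Lambda_{j-1}$, so a partial isometry on Alice's side relates them. She applies it and sends $C$. Bob applies $W^\dagger$, and they have moved from $V_{j-1}$ to $V_j$. A step with $\Lambda_j\preceq\Lambda_{j-1}$ is the reverse of such a step.

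Embed all registers in qubits, and add one qubit in the state $|0\rangle$ to each message. Every partial isometry above extends to a unitary that takes ancillas from a pool and returns ancillas in the state $|0\rangle$.

At transfer $j$, let $X$ be what the sender keeps and $Y$ what the receiver already holds. For an input state $\rho$, put $x_j(\rho)=S(C|X)$ and $y_j(\rho)=S(C|Y)$. Both are concave in $\rho$. Their values $\bar x_j,\bar y_j$ at $\rho=\mathbb 1/4$ satisfy

$$
\bar x_j+\bar y_j=|I(\Lambda_j)-I(\Lambda_{j-1})|,\qquad \sum_j(\bar y_j-\bar x_j)=0 . \tag{13}
$$

The first identity holds because $XCYR$ is pure, so that $\bar x_j+\bar y_j=I(C;R|X)=I(C;R|Y)$. For the second, $\bar y_j-\bar x_j$ is the change in the sum of the two parties' entropies. That sum equals 2 at both the start and the end.

**Step 2: Symmetrization.** For each of the 16 two-qubit Pauli operators $P$, define a variant of the protocol. If $P$ commutes with $Z\otimes Z$, apply $P$, run the protocol, and apply $P$ again. Otherwise do the same with the complex conjugate protocol. Every variant implements $U_\theta$, since $P\overline{U_\theta}P=U_\theta$ in the second case.

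On input $\rho$, a variant has the entropies of the original protocol on $P\rho P$ or on $\overline{P\rho P}$, respectively. These 16 states average to $\mathbb 1/4$. Run the variants in parallel on $\ell$ copies, with $\ell/16$ copies each. By concavity, on every input $\rho^{\otimes\ell}$ the combined registers at transfer $j$ satisfy

$$
S(C|X)\le\ell\bar x_j,\qquad S(C|Y)\le\ell\bar y_j . \tag{14}
$$

**Step 3: Compression on the de Finetti input.** Let the input be a purification of $\int\rho^{\otimes\ell}d\rho$, where $d\rho$ is the Hilbert–Schmidt measure. By Carathéodory's theorem, this integral is a mixture of polynomially many states $\rho^{\otimes\ell}$.

We use the following properties of the sandwiched conditional entropy $\widetilde H^\uparrow_\beta$ for $\frac12<\beta<1$ [24].

- It is additive. In fixed dimension it converges uniformly to the conditional entropy as $\beta\to1$.
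- On a mixture of $L$ states, it exceeds its largest value on the components by at most $(\log L)/(1-\beta)$. This follows from subadditivity of $\operatorname{tr}(\cdot)^\beta$ on positive operators.
- If $XCYR$ is pure and $1/\alpha+1/\beta=2$, then
$$
H^\epsilon_{\min}(C|YR)\ge-\widetilde H^\uparrow_\beta(C|X)-\frac{\log(2/\epsilon^2)}{\alpha-1}.
$$

Fix $\eta\in(0,\frac12)$. With (14), these facts give an $a>0$ such that, for $\epsilon=2^{-a\ell}$ and large $\ell$, the ideal state $\Psi_{XCYR}$ at transfer $j$ obeys

$$
H^\epsilon_{\min}(C|YR)\ge-\ell(\bar x_j+\eta),\qquad H^\epsilon_{\min}(C|XR)\ge-\ell(\bar y_j+\eta).
$$

The decoupling theorem [25] concerns a subsystem $C_1$ of $C$ after a Haar-random unitary on $C$. It bounds the mean trace-norm distance of $C_1E$ from $\pi_{C_1}\otimes\Psi_E$ by

$$
2^{-\frac12\left(H^\epsilon_{\min}(C|E)+\log|C|-2\log|C_1|\right)}+12\epsilon .
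$$

Let $C$ have $\ell c$ qubits. Split it as $C_1C_2C_3$, where $C_1$ has $\lfloor\ell(c-\bar x_j-2\eta)/2\rfloor$ qubits and $C_2$ has $\lfloor\ell(c-\bar y_j-2\eta)/2\rfloor$. The padding qubit and (13) make all three sizes nonnegative. By averaging, one unitary $u$ on $C$ decouples both $C_1$ from $YR$ and $C_2$ from $XR$, with error $2^{-\Omega(\ell)}$.

State redistribution [17] now proceeds in three moves.

1. The parties borrow $\log|C_1|$ ebits. By Uhlmann's theorem, the sender can produce $u\Psi$ approximately, with the receiver's halves of these ebits serving as $C_1$.
2. The sender transmits $C_3$.
3. By Uhlmann's theorem again, the receiver approximately recovers $\Psi$, now holding $C$, together with a purification of $C_2$. This returns $\log|C_2|$ ebits.

Both Uhlmann maps can be taken to be unitaries, with ancillas in the state $|0\rangle$ included in their initial and target states. The transfer sends $\ell(\bar x_j+\bar y_j)/2+2\eta\ell+O(1)$ qubits. Its net consumption is $\ell(\bar y_j-\bar x_j)/2+O(1)$ ebits.

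Replace all $r$ transfers in this way. By (13), the protocol sends $\ell K_1/2+O(r\eta\ell+r)$ qubits in each direction and has a net consumption of $O(r)$ ebits. By the triangle inequality, its final state is within $2^{-\Omega(\ell)}$ of the ideal output tensored with the returned ebits and ancillas.

**Step 4: All inputs.** Apply a shared uniformly random permutation to the $\ell$ inputs, and its inverse to the outputs. The error on the purified de Finetti input does not grow, because a permutation only changes the purification.

The post-selection theorem [18] applies to a permutation-covariant difference of channels on $\ell$ systems of dimension four. It bounds the diamond norm by $(\ell+1)^{15}$ times the trace norm on this input. The diamond-norm error, including that of the returned pool, is thus $2^{-\Omega(\ell)}$.

**Step 5: Recycling the pool.** A block needs at most $c_0\ell$ ebits and ancillas, where $c_0$ depends only on the sequence of views. The leading communication terms are equal in the two directions. So each party's stock of ancillas changes by only $O(r\eta\ell+r)$ per block.

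Split the $n$ copies into $b$ blocks of a common length divisible by 16, and process them in turn with the same pool. Treat the fewer than $16b$ remaining copies by sending Alice's qubit to Bob and back. An initial pool of size $c_0n/b+O(r\eta n+rb)$ suffices. Its ebits are created by sending qubits, and the errors of the $b$ blocks add.

First choose the views so that $K_1$ exceeds $K(\theta)$ by little, then $\eta$ small, and then $b$ large. This gives all four properties. ∎

## Appendix C: Proof of Theorem 2

In Lemmas 5 and 6, fix $0<\theta<\pi/4$ and put $\sigma=\sin2\theta$.

### 1. Two analytic functions

**Lemma 5.** There are $\kappa>0$ and bounded analytic functions $p,q$ on the strip $0\le\operatorname{Re}s\le\kappa$ such that:

- (a) $p(s)\cos\theta+q(s)\sin\theta=1+\sigma s+O(s^2)$ as $s\to0$.
- (b) $|p+iq|+|p-iq|=2$ on $\operatorname{Re}s=0$.
- (c) $|p|=|q|=p(\kappa)>0$ on $\operatorname{Re}s=\kappa$.

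*Proof.* Use the Jacobi elliptic functions [26] with squared modulus $2\sigma/(1+\sigma)$ and real quarter period $\mathsf T$. Choose $u_0\in(0,\mathsf T)$ with $\operatorname{sn}^2u_0=(1+\sigma)/2$. Put

$$
u=u_0+\sqrt{1+\sigma}\,s,\qquad \kappa=\frac{\mathsf T-u_0}{\sqrt{1+\sigma}},
$$

$$
v=2\operatorname{sn}^2u-1,\qquad c=2\operatorname{sn}u\operatorname{cn}u,\qquad y=\sqrt{1+\sigma}\operatorname{dn}u .
$$

With primes denoting derivatives in $s$,

$$
v^2+c^2=1,\qquad y^2=1-\sigma v,\qquad v'=2cy,\qquad c'=-2vy,\qquad y'=-\sigma c . \tag{15}
$$

At $s=0$ we have $v=\sigma$ and $c=y=\cos2\theta$. On $[0,\kappa]$, the function $v$ increases to 1, and $c(\kappa)=0$.

The poles of the Jacobi functions have $\operatorname{Re}u\in2\mathsf T\mathbb Z$, so they miss the strip. The function $\operatorname{sn}^2$ is even and elliptic of order two. The zeros of $v$ are therefore $\pm u_*$ modulo periods, with $0<u_*<u_0$, and they also miss the strip. Hence $1-y^2=\sigma v$ does not vanish there. Since $y$ has an imaginary period, the functions $1/(1\pm y)$ are bounded on the strip. Define

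$$
p(s)=\cos\theta\,\exp\int_0^s\frac{\sigma}{1+y},\qquad q(s)=\sin\theta\,\exp\int_0^s\frac\sigma{1-y}.
$$

Then $p'(0)=\sin\theta$ and $q'(0)=\cos\theta$, which gives (a).

On $[0,\kappa]$, both $q/p$ and $v/(1+c)$ start at $\tan\theta$ and have logarithmic derivative $2y/v$. They are therefore equal. It follows that $p(\kappa)=q(\kappa)$ and, by analytic continuation, that

$$
v\,(p^2+q^2)=2pq,\qquad c\,(p^2+q^2)=p^2-q^2 . \tag{16}
$$

Since $\operatorname{dn}(2\mathsf T-u)=\operatorname{dn}u$, the function $y$ is real on $\operatorname{Re}s=\kappa$. Thus $p'/p$ and $q'/q$ are real on that line, and $|p|,|q|$ are constant along it. This gives (c).

For (b), put $a=(1+y)/(2p)$ and $b=(1-y)/(2q)$. Equations (15) and (16) give $2ab(p^2+q^2)=\sigma$ and

$$
p'=b(p^2+q^2),\qquad q'=a(p^2+q^2),\qquad a'=-2abp,\qquad b'=-2abq .
$$

Set $f_\pm=(p\mp iq)/2$ and $w_\pm=a\pm ib$. On the line $s=it$, with dots denoting derivatives in $t$, this system becomes

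$$
\dot f_\pm=\pm2w_\pm f_+f_-,\qquad \dot w_\pm=-(w_+^2-w_-^2)f_\mp .
$$

It is solved by $w_\pm=e^{i\alpha_\pm}$ and $f_\pm=r_\pm e^{-i\alpha_\pm}$ whenever the real functions $r_\pm,\alpha_\pm$ satisfy

$$
\dot r_\pm=\pm2r_+r_-\cos(\alpha_+-\alpha_-),\qquad \dot\alpha_\pm=-2r_\mp\sin(\alpha_+-\alpha_-).
$$

Our initial data are $r_\pm=\frac12$ and $\alpha_\pm=\pm\theta$. This real system preserves $r_\pm>0$ and $r_++r_-=1$, so it has a solution for all $t$. By uniqueness, $|f_+|+|f_-|=1$ on the imaginary axis, which is (b).

Finally, (b) gives $|p|,|q|\le1$ on the imaginary axis. Their logarithmic derivatives are bounded, so $p$ and $q$ are bounded on the strip. ∎

**Lemma 6.** $e^{-\sigma\kappa}p(\kappa)=2^{-K(\theta)/2}$.

*Proof.* In (1), substitute $\omega=y/c$. Then $\omega^2=(1-\sigma v)/(1-v^2)$, which increases from 1 to infinity as $s$ runs over $[0,\kappa)$. Using $y^2-c^2=v(v-\sigma)$, one checks that

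$$
\operatorname{arsinh}\frac\sigma{2\omega\sqrt{\omega^2-1}}=\frac12\ln\frac{vy^2}{v-\sigma}.
$$

By (15), the derivative of the right side in $s$ is $-\sigma c\,\big[y/(y^2-c^2)+1/y\big]$. Integrate by parts with antiderivative $\omega-1$. The boundary terms vanish, and we obtain

$$
K(\theta)\ln2=\int_0^\kappa\Big(\frac{\sigma y}{y+c}+\sigma-\frac{\sigma c}y\Big)ds .
$$

Equation (15) also gives $(1-cy)(y+c)=v(vy+\sigma c)$. With this identity, the integrand equals

$$
2\sigma-\frac2v+\Big(\ln\frac{vy}{y+c}\Big)'.
$$

Now $2/v=(\ln pq)'$ and $p(0)q(0)=\sigma/2$, while $vy/(y+c)$ runs from $\sigma/2$ to 1. The integral is therefore $2\sigma\kappa-2\ln p(\kappa)$. ∎

### 2. A witness on the Boolean cube

For $\mu:\{\pm1\}^n\to\mathbb C$ and $J\subseteq\{1,\dots,n\}$, put $\hat\mu(J)=\sum_z\mu(z)\prod_{j\in J}z_j$.

**Lemma 7.** Let $0\le\theta\le\pi/4$ and $K'<K(\theta)$. There are functions $\mu_n$ such that

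$$
\sum_z|\mu_n(z)|\le1,\qquad \sum_z\mu_n(z)e^{i\theta\sum_jz_j}\to1,
$$

and $\max_J|\hat\mu_n(J)|\le2^{-nK'/2}$ for all large $n$.

*Proof.* For $\theta=0$ and $\theta=\pi/4$, take $\mu_n(z)=2^{-n}e^{-i\theta\sum_jz_j}$.

Otherwise let $L=n^{2/3}$ and let $\chi(t)=(1-\cos Lt)/(\pi Lt^2)$ be the Fejér kernel. It is an entire function and a probability density on $\mathbb R$. With $f_\pm=(p\mp iq)/2$, define

$$
\mu_n(z)=\int_{\mathbb R}\chi(t)\,e^{-in\sigma t}\prod_{j=1}^nf_{z_j}(it)\,dt .
$$

Lemma 5(b) gives $\sum_z|\mu_n(z)|\le1$.

The second sum equals

$$
\int_{\mathbb R}\chi(t)\Big[e^{-i\sigma t}\big(p(it)\cos\theta+q(it)\sin\theta\big)\Big]^ndt .
$$

The bracket has modulus at most one by (b), and it is $1+O(t^2)$ by (a). Its $n$th power tends to one uniformly on $|t|\le n^{-3/5}$. The mass of $\chi$ outside this interval is $O(n^{-1/15})$. Thus the integral tends to one.

Finally,

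$$
|\hat\mu_n(J)|=\Big|\int_{\operatorname{Re}s=0}\chi(-is)\,e^{-n\sigma s}\,p(s)^{n-|J|}q(s)^{|J|}\,ds\Big| .
$$

For fixed $n$, the integrand is $O(|s|^{-2})$ at infinity in the strip. We may therefore shift the contour to $\operatorname{Re}s=\kappa$. There, Lemma 5(c) and Lemma 6 give

$$
|\hat\mu_n(J)|\le2^{-nK(\theta)/2}\int_{\mathbb R}\frac{2e^{L\kappa}\,dt}{\pi L(t^2+\kappa^2)}=\frac{2e^{L\kappa}}{L\kappa}\,2^{-nK(\theta)/2}.
$$

Since $L=o(n)$, the last claim follows. ∎

### 3. From the witness to the test

Local unitaries can be absorbed into $\psi_n$, $\phi_n$ and $\mathcal Q$, so assume (4). Then $U^{\otimes n}$ has the same form, with $mn$ couplings and local dimensions $d_A=|A|^n$ and $d_B=|B|^n$.

Write $K'=\sum_jK_j'$ with $K'_j<K(\theta_j)$. Let $\mu$ on $\{\pm1\}^{mn}$ be the product of the corresponding witnesses from Lemma 7. Then $|\hat\mu(J)|\le2^{-nK'/2}$ for all $J$ and large $n$.

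Let $\Pi_z=\prod_j\frac12(\mathbb 1+z_jP_j\otimes Q_j)$ be the joint spectral projections, and let $P_J,Q_J$ be the ordered products over $J$. By independence, the $P_J$ are unitaries that are mutually orthogonal in the Hilbert–Schmidt inner product, and so are the $Q_J$. In particular, $\operatorname{tr}\Pi_z=d_Ad_B2^{-mn}$. Define

$$
M=\sum_z\mu(z)\frac{\Pi_z}{\operatorname{tr}\Pi_z}=\frac1{d_Ad_B}\sum_J\hat\mu(J)\,P_J\otimes Q_J .
$$

Then $\|M\|_1\le1$ and $\operatorname{tr}(MU^{\otimes n})\to1$. The singular value decomposition of $M$ gives a unit vector $\psi_n$ and a vector $\phi_n$ of norm at most one such that

$$
\langle\phi_n|\mathbb 1_R\otimes W|\psi_n\rangle=\operatorname{tr}(MW)\qquad\text{for every operator }W .
$$

This proves the first claim of the theorem.

Let $\mathcal Q$ have Kraus operators $Y_k$, so that $\sum_k\|Y_k\|_2^2=d_B$. The map $\mathcal R^{\mathbb 1}\otimes\mathcal Q$ has Kraus operators $|i\rangle\langle j|\otimes Y_k$. Orthogonality of the $P_J$, followed by Bessel's inequality for the $Q_J$, gives

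$$
\begin{aligned}
\langle\phi_n|(\mathcal R^{\mathbb 1}\otimes\mathcal Q)(\psi_n)|\phi_n\rangle
&=\sum_k\big\|\operatorname{tr}_B[M(\mathbb 1\otimes Y_k)]\big\|_2^2\\
&=\frac1{d_Ad_B^2}\sum_{k,J}|\hat\mu(J)|^2\,|\operatorname{tr}(Q_JY_k)|^2
\ \le\ \frac{2^{-nK'}}{d_A}.
\end{aligned}
$$

This is (6). ∎
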